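# The Exact Minimax Risk of the Spiked Noisy Rayleigh Quotient

Claude

*Autonomous unpublished manuscript*

## Abstract

The noisy Rayleigh quotient is a model of SGD with normalization and weight decay. We determine the best risk that any adaptive algorithm can reach in this model. We work in continuous time with isotropic Gaussian noise of known level, and with a matrix that has two known eigenvalues, the smaller one simple. For every dimension and horizon, we compute the minimax risk exactly in terms of a one-dimensional diffusion.

The optimal algorithm is normalized SGD with weight decay replaced by a feedback from the observed loss. It is exactly Bayes optimal for a Watson prior, for all horizons and monotone criteria at once, and it approaches the minimax value as its initial norm tends to zero. We also find the limit law of the optimal overlap in high dimension. The main tool is Dubédat's commutation relation for SLE₈, applied to the eigenvalues of the posterior.

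## 1 INTRODUCTION

Anonymous (n.d.), called the source paper below, studies SGD with learning rate $\eta$ and weight decay $\lambda$ on the loss $X^TAX/(2X^TX)$, where $X\in\mathbb R^p$ and $p\ge2$. Write $x=X/|X|$, $M=|X|^2$ and $P=I-xx^T$. With isotropic noise, its noisy Rayleigh quotient (NRQ) is

$$dX_t=-\frac{\eta}{|X_t|}P_t\,dG_t-\eta\lambda X_t\,dt,\qquad dG_t=Ax_t\,dt+\sigma\,dW_t. \tag{1}$$

Its most detailed results use its Assumption B.2.2, which says that $A=a_hI-g\,uu^T$ with $g>0$ and $|u|=1$. We keep this assumption throughout. The overlap is $f_t=\langle u,x_t\rangle^2$ and the risk is $1-\mathbb Ef_t$.

The source paper bounds the risk of (1). We ask how far that risk can be lowered by an arbitrary algorithm that knows $a_h,g,\sigma$, chooses unit vectors $x_t$ adaptively, and observes $G$.

Put $dY=-(g/\sigma^2)(dG-a_hx\,dt)$, and then measure time in units of $\sigma^2/g^2$. With a new standard Brownian motion $W$,

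$$dY_t=\langle u,x_t\rangle u\,dt+dW_t. \tag{2}$$

In terms of the rescaled squared norm $\kappa=gM/(2\eta\sigma^2)$, equation (1) becomes

$$dx_t=\frac{P_t\,dY_t}{2\kappa_t}-\frac{p-1}{8\kappa_t^2}x_t\,dt, \tag{3}$$

$$d\kappa_t=\Big[\frac{p-1}{4\kappa_t}-\frac{2\eta\lambda\sigma^2}{g^2}\kappa_t\Big]dt. \tag{4}$$

The optimal algorithm keeps (3) and replaces (4) by

$$d\kappa_t=x_t\cdot dY_t+\Big[\frac{p}{4\kappa_t}-\frac12\Big]dt,\qquad \kappa_0=\varepsilon>0. \tag{5}$$

The term $x\cdot dY-dt/2$ takes the place of weight decay. It shrinks the norm when the observed Rayleigh quotient is above the midpoint of the two eigenvalues, and enlarges it otherwise. This uses the radial part of $dG$, which (1) discards.

Let $\nu_\kappa$ be the probability law on $[0,1]$ with density proportional to $e^{\kappa f}f^{-1/2}(1-f)^{(p-3)/2}$, and let $m(\kappa)$ be its mean. For $\varepsilon\ge0$ and a scalar Brownian motion $\beta$, define

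$$dK^\varepsilon_t=d\beta_t+\Big[m(K^\varepsilon_t)-\frac12+\frac{p}{4K^\varepsilon_t}\Big]dt,\quad K_0^\varepsilon=\varepsilon,\qquad \Lambda^\varepsilon_T=\mathbb E\,\nu_{K^\varepsilon_T}. \tag{6}$$

**Theorem 1 (Exact lower bound).** *Let $p\ge2$, $T>0$ and $\varepsilon\ge0$. Fix a unit vector $x_0$, and draw $u$ from the Watson density proportional to $e^{\varepsilon\langle u,x_0\rangle^2}$. Every algorithm that observes (2) on $[0,T]$ and outputs a unit vector $\hat u$ satisfies*

$$\mathbb E\,\ell(\langle u,\hat u\rangle^2)\le\int\ell\,d\Lambda_T^\varepsilon\qquad\text{for every nondecreasing }\ell:[0,1]\to\mathbb R. \tag{7}$$

*For $\varepsilon>0$, the algorithm (3), (5) started at $x_0$, with $\hat u=x_T$, attains equality for all $T$ and all $\ell$.*

**Corollary 1 (Minimax values).** *Put $R_p(T)=1-\mathbb E\,m(K^0_T)$.*

1. *In model (2), the minimax risk at time $T$ is $R_p(T)$, and the minimax cumulative risk of the queries is $\int_0^TR_p(t)\,dt$. Both are approached by (3), (5) with uniform $x_0$ as $\varepsilon\downarrow0$.*
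2. *An algorithm making $n$ discrete unit queries, each answered by $Ax$ plus independent $N(0,\sigma^2I)$ noise, has worst-case risk at least $R_p(ng^2/\sigma^2)$. If $p$ and $T=ng^2/\sigma^2$ are fixed and $n\to\infty$, the discrete minimax risk tends to $R_p(T)$.*

The lower bounds apply to every class of matrices containing the spiked ones, and to every schedule of learning rate, momentum or weight decay. We claim attainment only in the spiked model.

Let $\chi$ be a standard Gaussian variable, and let $\omega$ be the Lambert function, defined by $\omega(y)e^{\omega(y)}=y$.

**Theorem 2 (High-dimensional limit).** *Fix $s\in\mathbb R$, put $T=p(\log p+s)$, and let $p\to\infty$.*

1. *The optimal law $\Lambda^0_T$ converges weakly to the law of*
$$\frac{\omega(e^{s+1}\chi^2)}{1+\omega(e^{s+1}\chi^2)}.$$
*In particular, $R_p(T)\to\mathbb E\,[1+\omega(e^{s+1}\chi^2)]^{-1}$.*
2. *For the NRQ (3), (4) with uniform $x_0$, tuned to the equilibrium $\kappa\equiv p/2$, the overlap $f_T$ converges in law to $2e^s\chi^2/(1+4e^s\chi^2)$. If $\eta$ and $\lambda$ are both divided by a suitable constant at time $p\log p$, any fixed positive risk is reached by time $p\log p+O(p)$.*

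So at a fixed target risk, no algorithm can save more than $O(p)$ time over the tuned dynamics of the source paper. As $s\to-\infty$, the two limiting overlaps are asymptotic to $e^{s+1}\chi^2$ and $2e^s\chi^2$. In that range the tuned NRQ is late by $(1-\log2)p$ to leading order.

## A RELATED WORK

**Normalized SGD and Online Eigenvector Estimation** Li et al. (2020) and Wan et al. (2021) study the equilibrium between normalization and weight decay. The source paper derives risk bounds and a stationary law for (1). Equation (3) is a diffusion form of the rule of Oja (1982). Hardt & Price (2014) analyze the noisy power method. Li et al. (2017) and Ben Arous et al. (2021; 2022) analyze the search phase of online SGD, including the $p\log p$ time scale and diffusion limits. Kinouchi & Caticha (1992) optimize online update rules in high dimension, and Opper (1998) derives such rules by projecting the posterior onto a parametric family. In our model no projection is needed, and the comparison class contains all query strategies.

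**Lower Bounds for Adaptive Queries** Simchowitz et al. (2018) bound the number of noiseless matrix-vector products needed for PCA, up to constant factors. Rajaraman et al. (2023) bound whole learning trajectories in ridge bandits by differential equations, up to logarithmic factors. Blanchard et al. (2026) study minimax regret in bandit PCA. These works use other oracles and determine rates. We know of no earlier exact solution, at finite dimension and horizon, of adaptive eigenvector estimation from noisy products.

**Following the Leader** The closest control problem is the search of Posner & Rumsey (1966) for the one channel, among finitely many, that carries a drift. Ernst et al. (2020) give evidence that observing the most likely channel is not optimal for all priors. Two recent preprints continue the study of finite-channel scanning (arXiv:2612.07553; arXiv:2612.45534). Our hypotheses form a sphere and our observations are vectors, which produces eigenvalue repulsion. Lemma C.1.2 is the commutation relation of Dubédat (2007) for multiple SLE₈, with a constant drift added; see Cardy (2003) for the link with Dyson's model. That identity is not new. We use it to prove that a greedy policy is optimal.

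## B PRELIMINARIES

### B.1 Algorithms and their posteriors

Let $Y$ be a standard Brownian motion in $\mathbb R^p$ on a filtered space with measure $\mathbb Q$. The filtration may contain additional randomness. An *algorithm* is a progressively measurable unit vector $x_t$ together with an $\mathcal F_T$-measurable unit vector $\hat u$. Define

$$B_t=\frac12\int_0^t\big(x_s\,dY_s^T+dY_s\,x_s^T-x_sx_s^T\,ds\big),\qquad \frac{d\mathbb P_u}{d\mathbb Q}\Big|_{\mathcal F_t}=e^{u^TB_tu}. \tag{8}$$

By Girsanov's theorem, (2) holds under $\mathbb P_u$. This definition includes every nonanticipating function of the observations and a random seed.

Write $du$ for the uniform probability on the sphere. A prior proportional to $e^{u^THu}du$ gives the posterior proportional to $e^{u^T(H+B_t)u}du$.

Until the proof of Theorem 1, assume that $\ell$ is smooth and nonnegative, with $\ell'>0$. For $b\in\mathbb R^p$, put

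$$Z(b)=\int e^{\sum b_iu_i^2}du,\qquad F(b)=\int\ell(u_1^2)e^{\sum b_iu_i^2}du,\qquad v_0=F/Z,\qquad m_i=\partial_i\log Z.$$

We have $0\le m_i\le1$. All derivatives of $m_i$ and $v_0$ are bounded, since they are joint cumulants of bounded variables. Let $b(H)$ list the eigenvalues of $H$ in decreasing order.

**Lemma B.1.1 (Best final output).** *The maximum of $\int\ell(\langle u,e\rangle^2)e^{u^THu}du$ over unit vectors $e$ is $F(b(H))$.*

*Proof.* Suppose that $w=(I-ee^T)He\neq0$. Write $u=ze+u'$ with $u'\perp e$, and symmetrize in the sign of $z$. The derivative of the integral in the direction $w$ is

$$2\int\ell'(z^2)\,z\langle u',w\rangle\sinh(2z\langle u',w\rangle)\,e^{z^2e^THe+u'^THu'}du>0.$$

So every maximizer is an eigenvector. In an eigenbasis, exchanging $u_1$ and $u_k$ shows that the value at $e_1$ is at least the value at $e_k$. Indeed, $\ell(u_1^2)-\ell(u_k^2)$ and $(b_1-b_k)(u_1^2-u_k^2)$ never have opposite signs. □

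### B.2 The weight norm is the posterior concentration

The process $K^\varepsilon$ is a Bessel process of dimension $1+p/2\ge2$ with an added bounded Lipschitz drift. It is therefore well defined, also for $\varepsilon=0$, and positive for $t>0$. Since $0\le m'\le1/4$, coupling with the same $\beta$ gives $|K_t^\varepsilon-K^0_t|\le\varepsilon e^{t/4}$. Hence $\Lambda_T^\varepsilon\to\Lambda^0_T$ in total variation as $\varepsilon\downarrow0$.

**Lemma B.2.1.** *For $\varepsilon>0$, the system (3), (5) has a unique global strong solution. Under the prior of Theorem 1, its posterior at time $t$ is proportional to $e^{\kappa_t\langle u,x_t\rangle^2}du$, and $\kappa$ has the law of $K^\varepsilon$. Consequently $f_T$ has law $\Lambda_T^\varepsilon$.*

*Proof.* The coefficients are smooth for $\kappa>0$, and (3) preserves $|x|=1$. Under $\mathbb Q$, the process $\kappa$ is a Bessel process of dimension at least two with drift $-1/2$. So it neither hits zero nor explodes.

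The martingales $\int x\cdot dY$ and $\int P\,dY$ are orthogonal. Itô's formula gives

$$d(\kappa xx^T)=\Big[d\kappa-\frac{p}{4\kappa}dt\Big]xx^T+\frac{x(P\,dY)^T+(P\,dY)x^T}{2}+\frac{I}{4\kappa}dt=dB+\frac I{4\kappa}dt.$$

Thus $\varepsilon x_0x_0^T+B_t$ differs from $\kappa_tx_tx_t^T$ by a multiple of $I$, which identifies the posterior. The conditional mean of $f_t$ is then $m(\kappa_t)$. The innovation $\int x\cdot dY-\int m(\kappa)\,dt$ is a Brownian motion, and so (5) becomes (6). □

## C PROOF OF THEOREM 1

We first show that querying the top eigenvector of the posterior is best over an infinitesimal horizon. A commutation relation then carries this inequality to every horizon. Most of the work is to control the singularities where eigenvalues meet.

### C.1 Eigenvalue dynamics and the commutation relation

Put $y_k=b_1-b_k$ for $k\ge2$, and let

$$\Omega=\{b:\ y_k>0\text{ for all }k\ge2\},\qquad \mathcal W=\{b:\ 0<y_2<\dots<y_p\}.$$

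On $\mathcal W$, define

$$\mathcal T_{ik}=\frac{\partial_i-\partial_k}{b_i-b_k},\qquad \mathcal A_i=\frac{\partial_i^2-\partial_i}{2},\qquad \mathcal G_i=\mathcal A_i+\frac14\sum_{k\ne i}\mathcal T_{ik}.$$

Suppose that $H+B_t$ has simple spectrum, and let $q_i$ be the coordinates of $x_t$ in its eigenbasis. Under $\mathbb Q$, second-order perturbation of eigenvalues gives

$$db_i=q_i\,d\widetilde Y_i-\frac{q_i^2}{2}dt+\sum_{k\ne i}\frac{q_i^2+q_k^2}{4(b_i-b_k)}dt,$$

where $\widetilde Y$ is a standard Brownian motion. The controlled generator is therefore

$$\sum_iq_i^2\,\mathcal G_i,\qquad\text{with }\sum_iq_i^2=1. \tag{9}$$

**Lemma C.1.1 (Infinitesimal optimality).** *We have $\mathcal G_iZ=0$ for all $i$. Moreover, $\mathcal G_1F\ge\mathcal G_jF\ge0$ for $j\ge2$.*

*Proof.* Write $\langle h\rangle=\int h(u)e^{\sum b_iu_i^2}du$ and $\mathcal R_{ik}=u_k\partial_{u_i}-u_i\partial_{u_k}$. Integrating the rotation derivative of $u_iu_khe^{\sum b_lu_l^2}$ over the sphere gives

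$$\mathcal T_{ik}\langle h\rangle=2\langle u_i^2u_k^2h\rangle+\frac{\langle u_iu_k\mathcal R_{ik}h\rangle}{b_i-b_k}.$$

Also $\mathcal A_i\langle h\rangle=-\frac12\sum_{k\neq i}\langle u_i^2u_k^2h\rangle$. Hence

$$\mathcal G_i\langle h\rangle=\sum_{k\ne i}\frac{\langle u_iu_k\mathcal R_{ik}h\rangle}{4(b_i-b_k)}.$$

For $h=1$ this vanishes. For $h=\ell(u_1^2)$, it gives $\mathcal G_jF=c_j$ and $\mathcal G_1F=\sum_{k\ge2}c_k$, where $c_k=\langle u_1^2u_k^2\ell'(u_1^2)\rangle/(2y_k)\ge0$. □

**Lemma C.1.2 (Dubédat's relation).** *For $j\ge2$,*

$$[\mathcal G_1,\mathcal G_j]=-\frac{1}{2y_j^2}(\mathcal G_1-\mathcal G_j). \tag{10}$$

*Proof.* Write $y=y_j$ and $\mathcal T=\mathcal T_{1j}$. Operators in disjoint variables commute, so

$$[\mathcal G_1,\mathcal G_j]=\frac14[\mathcal A_1-\mathcal A_j,\mathcal T]+\frac1{16}\sum_{k\ne1,j}\Big([\mathcal T_{1k}-\mathcal T_{jk},\mathcal T]+[\mathcal T_{1k},\mathcal T_{jk}]\Big).$$

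We have $\mathcal A_1-\mathcal A_j=\frac12(\partial_1+\partial_j-1)(\partial_1-\partial_j)$. The operator $\partial_1+\partial_j$ commutes with $\mathcal T$ and with multiplication by functions of $y$. Also $[\partial_1-\partial_j,\mathcal T]=-2y^{-2}(\partial_1-\partial_j)$. So the first bracket equals $-2y^{-2}(\mathcal A_1-\mathcal A_j)$.

It remains to show that the $k$th summand equals $-2y^{-2}(\mathcal T_{1k}-\mathcal T_{jk})$. Both are vector fields in $b_1,b_j,b_k$. Both annihilate $b_1+b_j+b_k$, and both change sign when $1$ and $j$ are exchanged. So it suffices to apply them to $b_1$. With $a=b_1-b_k$ and $c=b_j-b_k=a-y$, the summand gives

$$-\frac1{y^2}\Big(\frac1a+\frac1c\Big)+\frac1{a^2y}+\frac1{a^2c}=-\frac{2}{ay^2},$$

as required. □

Now conjugate by $Z$:

$$\mathcal L_i=Z^{-1}\mathcal G_iZ=\mathcal G_i+m_i\partial_i.$$

These operators also satisfy (10), and $\mathcal L_1v_0\ge\mathcal L_jv_0\ge0$.

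### C.2 The value of the greedy policy

The diffusion with generator $\mathcal L_1$ is

$$db_1=d\beta+\Big[m_1(b)-\frac12+\sum_{k\ge2}\frac1{4y_k}\Big]dt,\qquad db_k=-\frac{dt}{4y_k}\quad(k\ge2). \tag{11}$$

On $\Omega$, each gap $y_k$ has noise $d\beta$ and drift at least $1/(2y_k)-1/2$. It therefore dominates a two-dimensional Bessel process with drift $-1/2$, which never hits zero. One such process serves for all starting points in a compact subset of $\Omega$. Since the noise is additive, (11) defines a global flow on $\Omega$ that is smooth in the starting point.

We also have

$$d(y_l-y_k)=-\frac{y_l-y_k}{4y_ky_l}\,dt. \tag{12}$$

So the flow preserves $\mathcal W$, and on $\mathcal W$,

$$\operatorname{drift}(y_k)\ge\frac{k}{4y_k}-\frac12. \tag{13}$$

Define $v(t,b)=\mathbb E_b\,v_0(b_t)$. This function is continuous on $[0,\infty)\times\Omega$. From $b=\varepsilon e_1$, all gaps stay equal and solve (6). Hence

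$$v(T,\varepsilon e_1)=\int\ell\,d\Lambda^\varepsilon_T. \tag{14}$$

In the rest of Section C, $C$ denotes constants that depend only on $p,T,\ell$.

**Lemma C.2.1 (Smoothness).** *The function $v$ is smooth on $[0,\infty)\times\mathcal W$, and there $\partial_tv=\mathcal L_1v\ge0$.*

*Proof.* In (11), replace $1/y$ by a smooth bounded function that has bounded derivatives and equals $1/y$ on $[1/n,\infty)$. The resulting value functions are smooth and solve their Kolmogorov equations. They converge boundedly to $v$, because the gaps stay positive. Thus

$$(\partial_t-\mathcal L_1)(1_{t\ge0}v)=\delta_0(t)\,v_0$$

in distributions on $\mathbb R\times\mathcal W$.

By Borel's lemma, there is a smooth $\tilde v$ with $\partial_t^n\tilde v(0,\cdot)=\mathcal L_1^nv_0$ for all $n\ge0$. Then $(\partial_t-\mathcal L_1)[1_{t\ge0}(v-\tilde v)]$ is smooth.

Write $\mathcal L_1-\partial_t=\frac12\partial_1^2+X_0$. By Hörmander (1967), this operator is hypoelliptic if $\partial_1$, $X_0$ and their iterated brackets span every tangent space. Modulo $\partial_1$, the $n$-fold bracket of $\partial_1$ with $X_0$ is a nonzero multiple of $\sum_ky_k^{-n-1}\partial_k$. For $n=1,\dots,p-1$, these fields are independent by the Vandermonde determinant. The field $X_0$ supplies the time direction. So $v$ is smooth up to $t=0$.

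Finally, $\mathcal L_1v_0\ge0$ makes $v_0(b_t)$ a bounded local submartingale, hence a submartingale. This gives $\partial_tv\ge0$. □

**Lemma C.2.2 (Derivative bounds).** *For $t\le T$, the function $v(t,\cdot)$ is $C$-Lipschitz on $\Omega$. On $\mathcal W$, with the convention $1/y_3=0$ when $p=2$,*

$$|\partial_j^2v|\le C(1+1/y_j)\qquad(j\ge2), \tag{15}$$

$$|(\partial_1-\partial_2)(\partial_1+\partial_2)v|\le C(1+1/y_2)^{1/2}(1+1/y_3)^{1/2}. \tag{16}$$

*Proof.* **Variations of the flow.** Put $d_k=e_1-e_k$ and $Q=\sum_kd_kd_k^T/(4y_k^2)\succeq0$. A first variation $\xi$ of the flow solves

$$\dot\xi=-Q\xi+(\nabla m_1\cdot\xi)e_1.$$

Hence $|\xi_t|\le C|\xi_0|$. Since $\Omega$ is convex, this proves the Lipschitz bound.

From now on, assume $|\xi_0|\le2$ and $b\in\mathcal W$. Write $w_k=\xi_1-\xi_k$ and

$$J(\xi)=\int_0^T\sum_k\frac{w_k^2}{y_k^3}\,dt.$$

The second variation in the directions $\xi,\tilde\xi$ starts at zero and solves

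$$\dot\zeta=-Q\zeta+\big(\nabla m_1\cdot\zeta+\nabla^2m_1[\xi,\tilde\xi]\big)e_1+\sum_k\frac{w_k\tilde w_k}{2y_k^3}d_k.$$

Therefore

$$|\zeta_t|\le C\big(1+J(\xi)^{1/2}J(\tilde\xi)^{1/2}\big). \tag{17}$$

**A Lyapunov function for $J$.** For $2\le r\le p$, let $\bar\xi_r$ be the mean of $\xi_1,\dots,\xi_r$, and put

$$N_r=\sum_{i\le r}(\xi_i-\bar\xi_r)^2,\qquad \alpha_r=\sum_{k=2}^r\frac{w_k^2}{y_k^2}.$$

Then $N_r\le C$ and $N_r\le y_r^2\alpha_r$. For $r=2$ we have exactly $N_2=y_2^2\alpha_2/2$. Differentiating gives

$$\dot N_r=-\frac{\alpha_r}{2}+2(\xi_1-\bar\xi_r)\Big(\nabla m_1\cdot\xi-\sum_{l>r}\frac{w_l}{4y_l^2}\Big).$$

By (13), the drift of $1/y_r$ is at most $(1-r/4)y_r^{-3}+y_r^{-2}/2$. So the drift of $N_r/y_r$ is at most

$$-\frac{\alpha_r}{2y_r}+\frac{(1-r/4)N_r}{y_r^3}+\Big[\frac{C\sqrt{N_r}}{y_r}+\frac{N_r}{2y_r^2}\Big]+C\sum_{l>r}\frac{\sqrt{\alpha_r\alpha_l}}{y_l}.$$

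We bound the last three terms in turn.

- The second term is at most $\alpha_r/(4y_r)$. This follows by checking $r=2$, $r=3$ and $r\ge4$ separately.
- The bracket is at most $C+N_r/y_r^2$. Separating the cases $y_r\le1/16$ and $y_r>1/16$ bounds it by $C+\alpha_r/(16y_r)$.
- Since $y_l\ge y_r$, the sum is at most $\alpha_r/(16y_r)+C\sum_{l>r}\alpha_l/y_l$.

Thus, for some constant $C_0$,

$$\operatorname{drift}(N_r/y_r)\le-\frac{\alpha_r}{8y_r}+C_0+C_0\sum_{l>r}\frac{\alpha_l}{y_l}.$$

Define recursively $\theta_l=8(1+C_0\sum_{2\le r<l}\theta_r)$. The nonnegative process $\sum_r\theta_rN_r/y_r$ has drift at most

$$C-\sum_r\frac{\alpha_r}{y_r}\le C-\sum_r\frac{w_r^2}{y_r^3}.$$

Localization and Fatou's lemma now give

$$\mathbb EJ(\xi)\le C+C\sum_r\frac{N_r(0)}{y_r(0)}. \tag{18}$$

**Conclusion.** For $\xi_0=e_j$, we have $N_r(0)=0$ when $r<j$. So (18) is at most $C(1+1/y_j)$. Likewise, it is at most $C(1+1/y_2)$ for $\xi_0=e_1-e_2$, and at most $C(1+1/y_3)$ for $\xi_0=e_1+e_2$.

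The second derivative of $v_0(b_t)$ with respect to the starting point is $\nabla^2v_0[\xi,\tilde\xi]+\nabla v_0\cdot\zeta$. Integrate it over a small parallelogram of starting points and take expectations, using (17) and Cauchy–Schwarz. Shrinking the parallelogram gives (15) and (16). □

### C.3 Optimality at every horizon

**Lemma C.3.1.** *For $j\ge2$, the function $D_j=(\mathcal L_1-\mathcal L_j)v$ is nonnegative on $[0,\infty)\times\mathcal W$.*

*Proof.* Lemma C.1.1 gives $D_j(0,\cdot)\ge0$. Lemmas C.1.2 and C.2.1 give

$$\partial_tD_j=\mathcal L_1D_j-\frac{D_j}{2y_j^2}.$$

Run (11) from $b\in\mathcal W$, and put $\Gamma_j(t)=\exp(-\int_0^tds/(2y_j^2))$. Then

$$U_t=\Gamma_j(t)\,D_j(T-t,b_t),\qquad 0\le t\le T,$$

is a continuous local martingale with $U_T\ge0$. It suffices to bound $U$ below by an integrable random variable, because Fatou's lemma then gives $D_j(T,b)=U_0\ge\mathbb EU_T\ge0$.

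**Two pathwise estimates.** By (13), for $\gamma>0$ the drift of $(\Gamma_j/y_j)^\gamma$ is at most

$$\gamma\Big(\frac{\Gamma_j}{y_j}\Big)^\gamma\Big[\frac{\gamma/2-j/4}{y_j^2}+\frac1{2y_j}\Big].$$

For $\gamma<j/2$, the bracket is bounded above. So $e^{-ct}(\Gamma_j/y_j)^\gamma$ is a supermartingale for some $c$. The maximal inequality, applied with a slightly larger exponent, yields

$$S_j:=\sup_{t\le T}\frac{\Gamma_j(t)}{y_j(t)}\in L^\gamma\qquad\text{for all }0<\gamma<j/2. \tag{19}$$

Next, let $k\ne1,j$. By (12), the logarithmic derivative of $\Gamma_j/|y_j-y_k|$ is

$$-\frac1{2y_j^2}+\frac1{4y_jy_k}.$$

This is nonpositive unless $y_k<y_j/2$, and in that case $\Gamma_j/|y_j-y_k|\le2S_j$. Hence

$$\sup_{t\le T}\frac{\Gamma_j}{|y_j-y_k|}\le\frac1{|y_j(0)-y_k(0)|}+2S_j. \tag{20}$$

For $j=2$ the exceptional case never occurs, so the term $2S_j$ can be dropped.

**The case $j\ge3$.** Since $\mathcal L_1v\ge0$, Lemma C.2.2 gives

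$$-D_j\le\mathcal L_jv\le C\Big(1+\frac1{y_j}+\sum_{k\ne1,j}\frac1{|y_j-y_k|}\Big).$$

By (19) and (20), $\sup_t(-U_t)$ is bounded by an integrable variable.

**The case $j=2$.** The terms $\mathcal T_{12}$ cancel in $\mathcal L_1-\mathcal L_2$. Using (16) and $1/y_k\le1/(y_k-y_2)$, we obtain

$$|D_2|\le C\Big((1+1/y_2)^{1/2}(1+1/y_3)^{1/2}+\sum_{k\ge3}\frac1{y_k-y_2}\Big).$$

Since $\Gamma_2\le\Gamma_3\le1$, it follows that

$$\sup_t|U_t|\le C(1+S_2)^{1/2}(1+S_3)^{1/2}+C\sum_{k\ge3}\frac1{y_k(0)-y_2(0)}.$$

When $p=2$, take $S_3=0$. By (19), the two square roots lie in $L^{5/3}$ and $L^{5/2}$ respectively. Their product is integrable by Hölder's inequality. □

**Lemma C.3.2 (Verification).** *If $H$ has simple spectrum, every algorithm satisfies*

$$\mathbb E_{\mathbb Q}F(b(H+B_T))\le Z(b(H))\,v(T,b(H)). \tag{21}$$

*Proof.* **Generic step strategies.** First suppose that $x_t$ is constant on the intervals of a finite deterministic grid. Suppose also that each new value has a nonzero inner product with every eigenvector of the current matrix. We claim that the spectrum stays simple almost surely.

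Consider one interval. The compression of $H+B_t$ to $x^\perp$ is constant. By strict interlacing, it has distinct eigenvalues $c_1,\dots,c_{p-1}$. In a basis consisting of $x$ and eigenvectors of this compression, only the corner entry $a$ and the border $w\in\mathbb R^{p-1}$ vary. The pair $(a,w)$ is an invertible linear image of a Brownian motion with constant drift.

A multiple eigenvalue has an eigenvector orthogonal to $x$. It therefore equals some $c_k$, with $w_k=0$. A second eigenvector must have a nonzero component along $x$, which forces

$$a=c_k+\sum_{l\ne k}\frac{w_l^2}{c_l-c_k}.$$

These two equations define a smooth submanifold of codimension two. Such a set has zero capacity and is polar for Brownian motion (Mörters & Peres, 2010). This proves the claim.

Put $V=Zv$. By (9) and Lemma C.3.1, the drift of $V(T-t,b(H+B_t))$ is

$$-\mathcal G_1V+\sum_iq_i^2\mathcal G_iV=-Z\sum_{j\ge2}q_j^2D_j\le0.$$

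This process is thus a nonnegative local supermartingale, and (21) follows.

**General strategies.** Approximate $x$ in $L^2(dt\times\mathbb Q)$ by adapted step processes. Add a small independent Gaussian vector to each step and normalize. The resulting unit-vector strategies still converge to $x$, and they satisfy the condition above almost surely. Their matrices $B_T$ converge in probability.

For every strategy, (8) gives

$$\mathbb E_{\mathbb Q}Z(b(H+B_T))^2\le e^{2\|H\|+T}.$$

Since $F\le CZ$, the terminal values are uniformly integrable. So (21) passes to the limit. □

**Proof of Theorem 1.** Take the prior proportional to $e^{u^THu}du$, where $H$ has simple spectrum. By (8) and Lemmas B.1.1 and C.3.2,

$$\mathbb E\,\ell(\langle u,\hat u\rangle^2)\le\frac{\mathbb E_{\mathbb Q}F(b(H+B_T))}{Z(b(H))}\le v(T,b(H)).$$

Let $H\to\varepsilon x_0x_0^T$. For a fixed algorithm, the left side is continuous in $H$. By (14) and the Lipschitz bound on $\Omega$, the right side tends to $\int\ell\,d\Lambda_T^\varepsilon$. For $\varepsilon=0$, this also uses $\Lambda_T^\varepsilon\to\Lambda_T^0$ as $\varepsilon\downarrow0$.

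This proves (7) for smooth nonnegative $\ell$ with $\ell'>0$. These functions determine stochastic order, so (7) holds for all nondecreasing $\ell$. Lemma B.2.1 gives equality. □

**Proof of Corollary 1.** The worst-case risk is at least the risk under the uniform prior. So Theorem 1 with $\varepsilon=0$ gives the lower bound $R_p(T)$. Applying it with $\hat u=x_t$ at each time $t$ gives the cumulative lower bound.

Now run (3), (5) from a uniform $x_0$. By rotation invariance, the law of $f_t$ under any $\mathbb P_u$ equals its law for fixed $x_0$ and uniform $u$. The Watson density lies between $e^{-\varepsilon}$ and $e^{\varepsilon}$. Hence this law lies between $e^{-\varepsilon}\Lambda^\varepsilon_t$ and $e^{\varepsilon}\Lambda^\varepsilon_t$. Letting $\varepsilon\downarrow0$ proves part 1.

A discrete query is equivalent to holding $x$ fixed for time $h=g^2/\sigma^2$ and recording the increment of $Y$. This gives the lower bound in part 2.

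For the converse, fix $\varepsilon$. Compute the solution $x_t$ of (3), (5) as a functional of $Y$, query $x_{h\lfloor t/h\rfloor}$, and output $x_T$. This is a randomized discrete algorithm, because the Brownian bridges between grid points do not depend on $u$ and can be simulated. As $h\to0$, its likelihood ratios (8) converge in $L^1(\mathbb Q)$, uniformly in $u$, to those of the continuous algorithm. So its worst-case risk converges too. Finally let $\varepsilon\downarrow0$. □

## D PROOF OF THEOREM 2

### D.1 Dynamics over bounded rescaled times

Choose $\varepsilon=\varepsilon_p\in(0,1]$ so that $\Lambda_T^\varepsilon$ and $\Lambda_T^0$ differ by at most $1/p$ in total variation. Run (3), (5) under the corresponding Watson prior. Put $\tau=t/p$, $k=2\kappa/p$ and $z=\langle u,x\rangle$. Conditionally on $u$,

$$dz=az\,d\tau+\frac{\sqrt{1-z^2}}{k\sqrt p}\,dW_1,\qquad dk=\Big(2z^2-1+\frac1k\Big)d\tau+\frac2{\sqrt p}\,dW_2, \tag{22}$$

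where $W_1,W_2$ are Brownian motions and

$$a=\frac{1-z^2}{k}-\frac{1-1/p}{2k^2}=\frac12-\frac12\Big(1-\frac1k\Big)^2-\frac{z^2}k+\frac1{2pk^2}. \tag{23}$$

**Lemma D.1.1.** *As $p\to\infty$, the following hold.*

1. *The law $\nu_{pk/2}$ concentrates at $(1-1/k)_+$, uniformly in $k\ge0$.*
2. *If $k\to\bar k<1$ and $f\sim\nu_{pk/2}$, then $pf\Rightarrow\chi^2/(1-\bar k)$.*
3. *Over any interval of bounded length in $\tau$, the process $k$ follows the flow of $k'=|1-1/k|$ with an error tending to zero in probability, uniformly in its initial value.*

*Proof.* Laplace's method for $kf+\log(1-f)$ gives part 1 for fixed $k$. Uniformity follows because $\nu_\kappa$ is stochastically increasing in $\kappa$ and the limit is continuous on $[0,\infty]$. Part 2 follows by substituting $pf$ as the variable in the density and using dominated convergence.

By (6) and part 1, the drift of $k$ in the observation filtration is

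$$\frac1k-1+2\Big(1-\frac1k\Big)_++o(1)=\Big|1-\frac1k\Big|+o(1),$$

uniformly in $k$. The noise is additive and of order $p^{-1/2}$. The term $1/k$ is decreasing, and the rest of the limiting drift is Lipschitz. Comparison and Gronwall's inequality give part 3. □

### D.2 The limit laws

Fix large constants $\tau_0$ and $L$, and put $\tau_1=\log p-L$. In this subsection, $o(1)$ denotes a quantity that tends to zero in probability when first $p\to\infty$ and then $\tau_0,L\to\infty$. Put

$$\psi_\tau=\sqrt p\,e^{-\tau/2}z_\tau.$$

**Initial phase.** The solution of $k'=1/k-1$ from zero satisfies $-k-\log(1-k)=\tau$. So $k_{\tau_0}\to1-\theta$, where $\theta\in(0,1)$ solves $1/\theta=e^{\tau_0+1-\theta}$. Lemmas B.2.1 and D.1.1 give

$$\psi_{\tau_0}^2\Rightarrow e^{1-\theta}\chi^2\quad(p\to\infty),\qquad \theta\to0\quad(\tau_0\to\infty). \tag{24}$$

**Growth phase.** Let $\varsigma$ be the first time after $\tau_0$ at which $|k-1|\ge1/2$, capped at $\tau_1$. Expectations in this paragraph are conditional on $u$ and on the history up to $\tau_0$.

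Before $\varsigma$, equations (22) and (23) bound the drift of $z^2$ by $(1+4/p)z^2+4/p$. Hence, for large $p$,

$$\mathbb E\int_{\tau_0}^{\varsigma}z^2\,d\tau\le2e^{-L}\big(\psi_{\tau_0}^2+4e^{-\tau_0}\big)=o(1).$$

On the same interval, the drift of $(k-1)^2$ is

$$4z^2(k-1)-\frac{2(k-1)^2}{k}+\frac4p\le2z^2-(k-1)^2+\frac4p.$$

Therefore

$$\mathbb E(k_\varsigma-1)^2+\mathbb E\int_{\tau_0}^\varsigma(k-1)^2d\tau=o(1).$$

It follows that $\varsigma=\tau_1$ with probability tending to one. By (23), also $\int_{\tau_0}^{\tau_1}|a-1/2|\,d\tau=o(1)$.

Now

$$d\psi=\Big(a-\frac12\Big)\psi\,d\tau+\frac{e^{-\tau/2}\sqrt{1-z^2}}{k}\,dW_1.$$

Between $\tau_0$ and $\varsigma$, the martingale part has quadratic variation at most $4e^{-\tau_0}$. Doob's and Gronwall's inequalities give $\psi_{\tau_1}=\psi_{\tau_0}+o(1)$. Thus

$$e^Lz_{\tau_1}^2=\psi_{\tau_0}^2+o(1). \tag{25}$$

**Final phase.** At any deterministic time, Lemmas B.2.1 and D.1.1 show that $z^2-(1-1/k)_+\to0$ in probability as $p\to\infty$. Since $\chi^2>0$ almost surely, (24) and (25) imply that $k_{\tau_1}>1$ with probability tending to one, and that

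$$e^L(k_{\tau_1}-1)=\psi_{\tau_0}^2+o(1).$$

Along $k'=1-1/k$, the quantity $(k-1)e^{k-1}$ grows exactly like $e^\tau$. Apply Lemma D.1.1 over the remaining interval, which has length $L+s$. At $\tau=\log p+s$ we obtain

$$(k-1)e^{k-1}=e^s\psi_{\tau_0}^2+o(1).$$

The left side does not depend on $\tau_0$ or $L$. By (24), it converges in law to $e^{s+1}\chi^2$. Hence $k-1\Rightarrow\omega(e^{s+1}\chi^2)$. Since $f_T-(1-1/k)_+\to0$ in probability, part 1 of Theorem 2 follows.

**The equilibrium NRQ.** Here $k\equiv1$, and the equation for $z$ in (22) still holds. On bounded intervals, $\sqrt p\,z$ converges to the solution of

$$d\rho=\frac{\rho}{2}\,d\tau+dW_1,\qquad\rho_0\sim N(0,1).$$

This solution has variance $2e^\tau-1$. So (24) is replaced by $\psi_{\tau_0}^2\Rightarrow(2-e^{-\tau_0})\chi^2$. The proof of (25) applies unchanged.

Over the final interval, the noise in (22) vanishes and $f$ follows $f'=f(1-2f)$. Along this flow, $f/(1-2f)$ grows like $e^\tau$. This gives the limit $2e^s\chi^2/(1+4e^s\chi^2)$.

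Finally, divide both $\eta$ and $\lambda$ by $c>1$ at $\tau=\log p$. This multiplies both $\kappa$ and its equilibrium value in (4) by $c$, so $k\equiv c$ afterwards. Over bounded intervals, $f$ then follows

$$f'=f\Big[\frac{2(1-f)}c-\frac1{c^2}\Big],$$

starting from an almost surely positive limit. This flow converges to $1-1/(2c)$. Given a target risk $r>0$, choose $c$ with $1/(2c)<r$. The risk is then below $r$ after a further time $O(p)$, for all large $p$. □

## References

Anonymous. Appendix to a paper on the noisy Rayleigh quotient and spherical motion dynamics. Manuscript under double-blind review, n.d.

G. Ben Arous, R. Gheissari, and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *Journal of Machine Learning Research*, 22, 2021.

G. Ben Arous, R. Gheissari, and A. Jagannath. High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. arXiv:2206.04030, 2022.

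M. Blanchard, D. Ostrovskii, and A. Saha. Bandit PCA with minimax optimal regret. arXiv:2607.10936, 2026.

*The Brownian scanning problem over a fixed horizon.* arXiv:2612.07553.

J. Cardy. Stochastic Loewner evolution and Dyson's circular ensembles. *Journal of Physics A*, 36, 2003.

J. Dubédat. Commutation relations for Schramm–Loewner evolutions. *Communications on Pure and Applied Mathematics*, 60, 2007.

P. A. Ernst, L. C. G. Rogers, and Q. Zhou. When is it best to follow the leader? *Stochastic Processes and their Applications*, 130, 2020.

M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. In *Advances in Neural Information Processing Systems*, 2014.

L. Hörmander. Hypoelliptic second order differential equations. *Acta Mathematica*, 119, 1967.

O. Kinouchi and N. Caticha. Optimal generalization in perceptrons. *Journal of Physics A*, 25, 1992.

C. J. Li, M. Wang, H. Liu, and T. Zhang. Diffusion approximations for online principal component estimation and global convergence. In *Advances in Neural Information Processing Systems*, 2017.

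Z. Li, K. Lyu, and S. Arora. Reconciling modern deep learning with traditional optimization analyses: The intrinsic learning rate. In *Advances in Neural Information Processing Systems*, 2020.

P. Mörters and Y. Peres. *Brownian Motion*. Cambridge University Press, 2010.

E. Oja. Simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology*, 15, 1982.

M. Opper. A Bayesian approach to on-line learning. In *On-line Learning in Neural Networks*. Cambridge University Press, 1998.

E. C. Posner and H. Rumsey. Continuous sequential decision in the presence of a finite number of hypotheses. *IEEE Transactions on Information Theory*, 12, 1966.

N. Rajaraman, Y. Han, J. Jiao, and K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025, 2023.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. arXiv:1804.01221, 2018.

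R. Wan, Z. Zhu, X. Zhang, and J. Sun. Spherical motion dynamics: Learning dynamics of normalized neural network using SGD and weight decay. In *Advances in Neural Information Processing Systems*, 2021.

*Yes, follow the leader! On optimal Gaussian scanning.* arXiv:2612.45534.
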